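# Online RL in Linearly $q^\pi$-Realizable MDPs: The Optimal Leading Term for Every Number of Actions and Every Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning (RL) in episodic Markov decision processes (MDPs) where every policy has action-values that are approximately linear in $d$ known features. For horizon $H$, Weisz, György and Szepesvári (2023) showed that $\tilde O(d^7H^{10}/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-optimal policy. We give an algorithm, computationally inefficient like theirs, that needs only
$$\tilde O\left(\frac{dH\,\mathbb V\min\{d,\log A\}}{\varepsilon^2}+\frac{d^7H^9}{\varepsilon}\right)$$
episodes. Here $A$ is the number of actions and $\mathbb V\le 2H^2$ is the total variance of the optimal value function, which the algorithm does not know. With polynomially many actions, the leading term is at most $\tilde O(dH^3/\varepsilon^2)$, linear in the dimension. A lower bound shows that the leading term is optimal, up to logarithms, jointly in $d,H,A,\mathbb V$ and $\varepsilon$. The tolerated misspecification also grows by a factor of $d^4H^4$.

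## 1 Introduction

An agent in a large MDP has to generalize across states, and a common way to let it do so is to supply a $d$-dimensional feature vector for each state-action pair. In *linear MDPs* (Jin et al., 2020), the features describe the rewards and the transitions. Under the weaker assumption of *linear $q^\pi$-realizability* (Du et al., 2020), they only describe the action-values of policies.

For linear MDPs, the regret bounds of He et al. (2023) and Agarwal et al. (2023) give a leading term of $d^2H^3/\varepsilon^2$ episodes, and Zhao et al. (2026) study variance-aware refinements. For $q^\pi$-realizable MDPs, the first polynomial bound without a simulator is due to Weisz et al. (2023), whose algorithm, SkippyEleanor, is our point of departure. Mhammedi (2024) obtained polynomial sample and oracle complexity. Ke et al. (2026) gave an efficient algorithm with regret $\tilde O(\sqrt{d^2H^6T})$ over $T$ episodes when transitions are deterministic. The offline problem is treated by Tkachuk et al. (2024) and Zheng (2026).

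| | MDP class | Episodes | Misspecification |
|---|---|---|---|
| He et al. (2023) | linear | $d^2H^3/\varepsilon^2+\mathrm{poly}(d,H)/\varepsilon$ | none |
| Weisz et al. (2023) | $q^\pi$-realizable | $d^7H^{10}/\varepsilon^2$ | $\varepsilon^2/(d^6H^8)$ |
| **Theorem 4.1** | $q^\pi$-realizable | $dH\mathbb V\min\{d,\log A\}/\varepsilon^2+d^7H^9/\varepsilon$ | $\varepsilon^2/(d^2H^4)$ |
| Lower bound (Proposition 4.2) | both | $dH\mathbb V\min\{d,\log A\}/\varepsilon^2$ | none |

*Table 1: Sample complexity up to logarithmic factors. The $H^{11}d^7/\varepsilon^2$ steps of Weisz et al. are converted to episodes.*

We determine the leading term of the sample complexity under $q^\pi$-realizability. For $\varepsilon\le1$, our bound is never worse than that of Weisz et al., up to logarithms. Its leading term is quadratic in $d$ only when there are exponentially many actions. With one-hot features on $S$ states per stage, it gives the tabular rate $SAH^3/\varepsilon^2$ (Azar et al., 2017; Domingues et al., 2021). When $\mathbb V$ is small, the dependence on the accuracy improves to $1/\varepsilon$.

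Section 2 fixes the setting, and Section 3 explains the obstacles and our approach. Section 4 contains the algorithm, the main theorem and the tools for its analysis. Section 5 outlines the proof, and Section 6 lists open questions. Complete proofs are in the appendices.

## 2 Preliminaries

The MDP has disjoint state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, actions $[A]=\{1,\dots,A\}$ with $A\ge2$, and random rewards in $[0,1]$. An episode is $(S_h,A_h,R_h)_{h\in[H]}$ with $S_h\in\mathcal S_h$. It ends in a terminal state $S_{H+1}$, at which every function of the state is taken to be zero. All functions are assumed measurable.

Policies are memoryless and may randomize, unless stated otherwise. We write $v^\pi,q^\pi$ for the value functions of $\pi$, and $v^\star,q^\star$ for those of an optimal policy $\pi^\star$. The policy $\pi^0$ always plays action $1$.

The *total variance* of the MDP is
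$$\mathbb V=\sup_\pi \mathbb E_\pi\sum_{h=1}^H m_h^2,\qquad m_h=R_h+v^\star(S_{h+1})-q^\star(S_h,A_h).$$
It satisfies $\mathbb V\le 2Hv^\star(s_1)\le2H^2$ (Appendix D). Further notation is collected in Appendix A.

## 3 From skipping states to certifying errors

Let $\varphi(s,a)\in\mathbb R^d$ be features with $\|\varphi(s,a)\|\le L_1$.

**Definition 3.1 ($q^\pi$-realizability).** The MDP has misspecification at most $\eta$ if, for every policy $\pi$ and stage $h$, there is a vector $\theta_h(\pi)$ of norm at most $L_2$ with
$$|q^\pi(s,a)-\langle\varphi(s,a),\theta_h(\pi)\rangle|\le\eta\qquad\text{for all }(s,a)\in\mathcal S_h\times[A].$$

We choose $\theta_h(\pi)$ as a function of the restriction of $q^\pi$ to stage $h$, so it depends only on what $\pi$ does after that stage. Put $\theta^\star_h=\theta_h(\pi^\star)$.

**Problem 3.2.** The learner runs episodes from $s_1$ and sees the features of the actions at each visited state. With probability at least $1-\zeta$, it must return a policy $\pi$ with $v^\pi(s_1)\ge v^\star(s_1)-\varepsilon$.

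Weisz et al. (2023) observed that the MDP becomes linear once the states whose actions have nearly equal values are *skipped*, by playing $\pi^0$ there. They learn which states to skip by shrinking an ellipsoid whenever a prediction fails. Three obstacles separate this from the optimal rate.

1. Optimism over a confidence ellipsoid costs a factor $d$ where we can afford only $\log A$.
2. The skipped set may change $\tilde O(dH)$ times, and we cannot afford a full-size sample after each change.
3. The assumption gives no parametric form for conditional variances, so the usual variance-weighted regression is unavailable.

**Our approach.** We draw a large sample only once, at the very end. Before that, we use pilot samples of size proportional to $1/\varepsilon$ to compute an *error envelope* $U$. It bounds the error that value iteration will make on the large sample, by passing the worst possible later error through each regression. The bound holds whether or not the skipped MDP is linear.

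If $U$ is small, we draw the large sample. Otherwise, we run the policy that is greedy for $U$. If this policy visits uncertain features, we add it to the experimental design. If it does not, a prediction has failed and we shrink the ellipsoid. Variances enter only through one empirical matrix per policy and stage.

Several ingredients are borrowed. Skipping, the ellipsoid, the matrix-valued discrepancy with its telescoping decomposition, and the argument behind Lemma 4.4 are adapted from Weisz et al. (2023). Fixing a design before seeing the noise, so as to pay $\log A$, goes back to Auer (2002) and Chu et al. (2011). Designs over policies appear in Wagenmaker and Jamieson (2022), and total-variance arguments in Azar et al. (2017). Our matrix weights are those of the generalized method of moments (Hansen, 1982). Normalizing features by their uncertainty to cope with unknown variances resembles Zhao et al. (2023).

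## 4 Algorithm

Algorithm 1 maintains matrices $\Lambda_h$ that determine the skipped states, a variance guess $\sigma^2$, and a design built on policies $\pi_1,\dots,\pi_k$. Its components are defined in Sections 4.1–4.5 and its parameters in Appendix B. In particular, $\alpha=\varepsilon/(6H)$ is the working accuracy and $J=\tilde O(dH)$ bounds the size of the design. For a policy $\pi$, let $\pi^{(h)}$ follow $\pi$ through stage $h$ and $\pi^0$ afterwards.

**Algorithm 1 (SkippyEnvelope).** Start with $\Lambda_h=L^{-2}I$, $\sigma^2=H\alpha$ and the trivial design. Repeat the following *round*.

1. **Pilot.** For $h=H,\dots,1$ and every $j$, draw $n$ fresh episodes of $\pi_j^{(h)}$. Compute the envelope $U$ by (4) and the pilot estimate $\bar\theta$ by (3).
2. **Select.** Let $u$ be the largest of $U(s_1)$ and the pilot means of $U(S_t^+)$ under $\pi_j^{(h)}$, over all $j$ and $t\ge h$. Let $(\mu,t_0)$ be the policy and index $t$ attaining it, with $(\pi^0,0)$ standing for $U(s_1)$.
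3. **Finish.** If $u\le\alpha$, draw $N$ fresh episodes of each $\pi_j$. Compute $\hat\theta$ by (3), using these episodes at all stages, and return $\pi_{\hat\theta}$.
4. **Probe.** Let $\pi$ be the skippy policy that follows $\mu$ through stage $t_0$ and maximizes $U(s,\cdot)$ at later active states. For every $h$, draw $Jn$ fresh episodes of $\pi^{(h)}$, and denote their empirical mean by $\hat{\mathbb E}^h$. If $\hat{\mathbb E}^hU(S_t^+)>2u$ for some $h$ and $t\ge0$, set $u$ to this mean, set $(\mu,t_0)=(\pi^{(h)},t)$, and repeat this step.
5. **Update.** Compute $\rho$ by (5).
   - If $\rho^2\le u\alpha/4$, *cut*: update $\Lambda$ by (7) and reset the design to the trivial one.
   - Otherwise, if (8) fails, double $\sigma^2$.
   - Otherwise, *extend* the design by $\pi$, using (9).

**Theorem 4.1.** Let $\varepsilon,\zeta\in(0,1]$. Suppose that the misspecification satisfies $\eta\le H\eta_0=\tilde\Theta(\varepsilon^2/(d^2H^4))$, with $\eta_0$ as in Appendix B. With probability at least $1-\zeta$, Algorithm 1 stops after
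$$\tilde O\left(\frac{dH\,\mathbb V\min\{d,\log A\}}{\varepsilon^2}+\frac{d^7H^9}{\varepsilon}\right)$$
episodes and returns a deterministic $\varepsilon$-optimal policy. The hidden factor is polylogarithmic in $d,H,1/\varepsilon,1/\zeta,L_1,L_2$ and does not depend on $A$.

The leading term cannot be improved. Appendix E proves this with a variant of the hypercube construction of Zhou et al. (2021).

**Proposition 4.2.** Let $d\ge3$, $H\ge4$, $A\ge2$, $0<\mathbb V_0\le2H^2$ and $0<\varepsilon\le\sqrt{\mathbb V_0}/2400$. Suppose that an algorithm uses at most $K$ episodes and solves Problem 3.2 with $\zeta=1/4$ in all MDPs with $\eta=0$, $\mathbb V\le\mathbb V_0$, $L_1=\sqrt d$ and $L_2=H+\sqrt d$. Then
$$K=\Omega\big(dH\,\mathbb V_0\min\{d,\log A\}/\varepsilon^2\big).$$

From here through Appendix D, rewards are divided by $H$ and features by $L_1$. Returns then lie in $[0,1]$, features have norm at most $1$, parameters have norm at most $L=\max\{1,L_1L_2\}$, and the misspecification is at most $\eta_0$. The total variance becomes $\sigma_\star^2=\mathbb V/H^2$, and the goal is a $6\alpha$-optimal policy.

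### 4.1 Preconditioning: the active states

For $s\in\mathcal S_h$, let $\psi(s)$ be a difference $\varphi(s,a)-\varphi(s,a')$ of largest $\Lambda_h^{-1}$-norm, and call this norm $\operatorname{range}(s)$. A state is *active* if it is $s_1$, is terminal, or has $\operatorname{range}(s)>\alpha/H$. A policy is *skippy* if it plays action $1$ at all inactive states. We call $\Lambda$ *valid* if $\|\theta_h^\star\|_{\Lambda_h}\le2$ for all $h$.

For $0\le h\le H$, let $\tau(h)$ be the first stage after $h$ whose state is active, and put $S_h^+=S_{\tau(h)}$. For $h\ge1$, write
$$\varphi_h=\varphi(S_h,A_h),\qquad \chi_h=\mathbb 1\{S_h\text{ is active}\},\qquad R_h^+=\sum_{t=h}^{\tau(h)-1}R_t .$$
For skippy $\pi$, the trajectory up to $S_h^+$ has the same law under $\pi$ and $\pi^{(h)}$. Every function $f$ of the state satisfies
$$f(S_h^+)=\sum_{t=h+1}^H\chi_t\big(f(S_t)-f(S_t^+)\big).\tag{1}$$
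The *noise* of a skippy policy $\pi$ is
$$\xi_h^\pi=\chi_h\big(R_h^++v^\pi(S_h^+)-q^\pi(S_h,A_h)\big)\in[-1,1].\tag{2}$$
Whichever skippy policy generates the episode, $\xi_h^\pi$ has mean zero given $(S_h,A_h)$.

Let $G$ be the finite grid of Appendix B, and let $[\theta]$ be a grid point nearest to $\theta$. For $w\in G^H$, let $\pi_w$ be the skippy policy that maximizes $\langle\varphi(s,\cdot),w_h\rangle$ at active $s\in\mathcal S_h$. Put $\theta_h^\pi=[\theta_h(\pi)]$, which represents $q^\pi$ within $2\eta_0$.

Backward recursion over the stages gives a policy $\pi^\circ=\pi_{w^\circ}$ with $w_h^\circ=\theta_h^{\pi^\circ}$ for all $h$. It is our comparator, and we abbreviate $v^\circ=v^{\pi^\circ}$, $q^\circ=q^{\pi^\circ}$ and $\xi_h=\xi_h^{\pi^\circ}$.

**Lemma 4.3.** If $\Lambda$ is valid, then $0\le v^\star-v^\circ\le3\alpha$. Moreover, $\sum_h\mathbb E_\pi\xi_h^2\le2\sigma_\star^2+72H\alpha^2$ for every skippy $\pi$.

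### 4.2 Linearly realizable functions

The following is a simple form of the admissible-realizability lemma of Weisz et al. (2023).

**Lemma 4.4.** Let $h<t$ and $p:\mathcal S_t\to[-1,1]$. There is a vector $\vartheta$ with $\|\vartheta\|\le2L$ such that, for all $(s,a)\in\mathcal S_h\times[A]$,
$$\big|\mathbb E_{\pi^0,s,a}\big[p(S_t)\langle\psi(S_t),\theta_t^\star\rangle\big]-\langle\varphi(s,a),\vartheta\rangle\big|\le4\eta_0 .$$

### 4.3 Designs and regression targets

A *design* consists of at most $J$ skippy policies $\pi_j$, together with matrices $B_{jh}\in\mathbb R^{d\times d}$ and *instruments* $y_{jh}=y_{jh}(S_h,A_h)\in\mathbb R^d$ that vanish at inactive states. The *trivial* design has the single policy $\pi^0$, with zero matrices and instruments. Put
$$\Sigma_h=\lambda I+\alpha^{-2}\sum_jB_{jh}^\top B_{jh},\qquad |x|_h=\|x\|_{\Sigma_h^{-1}} .$$

**Definition 4.5 (Valid design).** A design is valid if the following hold for all $j,h$, with expectations taken under $\pi_j$.

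- **(D1)** $\|y_{jh}\|\le\sqrt J$ and $\|B_{jh}\|\le\sqrt J$.
- **(D2)** $\mathbb E[\xi_h^2\,y_{jh}y_{jh}^\top]\preceq\sigma^2I$.
- **(D3)** $\|y_{jh}\|\,|\varphi_h|_h\le\sqrt J$ and $\mathbb E[\|y_{jh}\|^2|\varphi_h|_h^2]\le2J\alpha$.
- **(D4)** $\|(B_{jh}-\mathbb E[y_{jh}\varphi_h^\top])\Sigma_h^{-1/2}\|\le c_0\alpha\delta/\sqrt J$.

Here $c_0$ is an absolute constant fixed in the proof of Lemma C.2. These conditions remain true when $\Sigma_h$ or $\sigma^2$ increases.

A *stage-$h$ sample* consists of $n'\ge n$ independent episodes of $\pi_j^{(h)}$, or of $\pi_j$, for each $j$. Let $\mathbb E_j$ and $\hat{\mathbb E}_j$ be the corresponding true and empirical means. For a function $g$ of the episode, define
$$\mathcal M_hg=\alpha^{-2}\sum_jB_{jh}^\top\mathbb E_j[y_{jh}\,g],$$
and define $\hat{\mathcal M}_h$ in the same way with $\hat{\mathbb E}_j$. The *regression operator* of the sample is
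$$T_hg=\hat\Sigma_h^{-1}\hat{\mathcal M}_hg,\qquad\hat\Sigma_h=\lambda I+\hat{\mathcal M}_h\varphi_h^\top .$$

**Lemma 4.6 (Regression).** For a valid design, with high probability, $\hat\Sigma_h$ is invertible and the following hold.

(a) For every $g$,
$$\|T_hg-\Sigma_h^{-1}\hat{\mathcal M}_hg\|_{\Sigma_h}\lesssim\delta|\hat{\mathcal M}_hg|_h,\qquad \|T_hg\|_{\Sigma_h}\le2|\hat{\mathcal M}_hg|_h\le\frac{2J}\alpha\max_j\hat{\mathbb E}_j|g| .$$
Likewise, $|\mathcal M_hg|_h\le(J/\alpha)\max_j\mathbb E_j|g|$.

(b) If $\chi_h|g-\langle\varphi_h,\vartheta\rangle|\lesssim\alpha/(cJ^2)$ and $\|\vartheta\|\lesssim LH/\alpha$, then $\|T_hg-\vartheta\|_{\Sigma_h}\lesssim\delta$.

(c) For all $g$ in a given small family (Appendix A) with $|g|\lesssim1$,
$$|(\hat{\mathcal M}_h-\mathcal M_h)g|_h\lesssim\delta\Big(1+\sqrt{\max_j\mathbb E_jg^2/\alpha}\Big).$$

(d) $|\hat{\mathcal M}_h\xi_h|_h\lesssim\sigma\sqrt{(d+\iota)/(\alpha^2n')}+\delta$.

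For $w,\theta\in G^H$ and $s\in\mathcal S_h$, let $V_{w,\theta}(s)=\operatorname{clip}_{[0,1]}\langle\varphi(s,\pi_w(s)),\theta_h\rangle$. Let $\mathcal V$ be the class of these functions. For $\pi=\pi_w$, the function $V^\pi=V_{w,\theta^\pi}$ is within $2\eta_0$ of $v^\pi$.

Given a sample for every stage, value iteration computes
$$\hat\theta_h=\Big[T_h\big(R_h^++V_{\hat\theta,\hat\theta}(S_h^+)\big)\Big],\qquad h=H,\dots,1.\tag{3}$$

**Lemma 4.7 (Error recursion).** Suppose that Lemma 4.6(a,b) hold at all stages. Let $\pi\in\{\pi^\circ,\pi_{\hat\theta}\}$ and $e=V_{\hat\theta,\hat\theta}-V^\pi$. Then
$$\big\|\hat\theta_h-\theta_h^\pi-T_he(S_h^+)-T_h\xi_h^\pi\big\|_{\Sigma_h}\lesssim\delta .$$
At active $s\in\mathcal S_h$, we also have $|e(s)|\le\max_a\min\{1,|\langle\varphi(s,a),\hat\theta_h-\theta_h^\pi\rangle|\}$.

### 4.4 The error envelope

From now on, $T_h$ is the operator of the current pilot sample. Put $\kappa=\sigma^2/(H\alpha)\ge1$. We define $U$ backwards. Given $U$ at the stages after $h$, let $\mathcal F_h$ consist of the following functions on those stages:
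$$s\mapsto\operatorname{clip}_{[-U(s),U(s)]}\big(r\,(V(s)-V'(s))\big),\qquad V,V'\in\mathcal V,\quad r\in\{1,1/\kappa\}.$$
This class contains $0$ and is closed under negation. For $s\in\mathcal S_h$, set
$$U(s,a)=\min\Big\{1,\ |\varphi(s,a)|_h+\max_{f\in\mathcal F_h}\big\langle\varphi(s,a),T_hf(S_h^+)\big\rangle\Big\},\qquad U(s)=\max_aU(s,a).\tag{4}$$
The class $\mathcal F_h$ is fixed before the stage-$h$ pilot sample is drawn, so it is a small family for that sample.

**Lemma 4.8 (Pilot estimate).** For a valid design, with high probability, every active $s\in\mathcal S_h$ and every $a$ satisfy
$$\min\{1,|\langle\varphi(s,a),\bar\theta_h-w_h^\circ\rangle|\}\le\kappa U(s,a).$$

### 4.5 Checking consistency and extending the design

All means $\hat{\mathbb E}^h$ below refer to the last execution of step 4. The uncertainty met by the probe is
$$\rho=\sum_h\hat{\mathbb E}^hb_h,\qquad b_h=\chi_h\min\{1,|\varphi_h|_h\}.\tag{5}$$

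**Cuts.** For active $s\in\mathcal S_t$ with $t\ge2$, let $\bar\psi(s)=\Lambda_t^{-1/2}\psi(s)/\operatorname{range}(s)$, a unit vector. Define
$$F_t[f]=\chi_t\big(f(S_t)-f(S_t^+)\big)\bar\psi(S_t)\bar\psi(S_t)^\top .$$
In a probe episode, let $f_h\in\mathcal F_h$ be the maximizer in (4) at $(S_h,A_h)$ if $|\varphi_h|_h\le1$, and let $f_h=0$ otherwise. The *discrepancy* at stage $t$ is the symmetric matrix
$$Y_t=\sum_{t_0<h<t}\hat{\mathbb E}^h\Big[\chi_h\big(\langle\varphi_h,T_hF_t[f]\rangle-F_t[f]\big)\big|_{f=f_h}\Big],\tag{6}$$
where the regression is applied to each matrix entry. A cut replaces every $\Lambda_t$ by
$$\Lambda_t+\Lambda_t^{1/2}Y_t^2\Lambda_t^{1/2}/Z,\qquad Z=\sum_t\|Y_t\|_F^2.\tag{7}$$

**Extensions.** If there is no cut, put $\gamma=\alpha/(2\rho)$. Since $\rho^2>u\alpha/4$ and $u>\alpha$, we have $\gamma^2u<\alpha$ and $\gamma<1$. Define
$$\omega_h=\min\{1,\kappa U(S_h)\}+\min\{1,\kappa U(S_h^+)\}+4\eta_0,$$
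$$\nu_h=\chi_h\Big(\big|R_h^++V_{\bar\theta,\bar\theta}(S_h^+)-\operatorname{clip}_{[0,1]}\langle\varphi_h,\bar\theta_h\rangle\big|+\omega_h\Big).$$
The observable quantity $\nu_h$ serves as an upper bound on $|\xi_h|$. The variance test is
$$\gamma^2\sum_h\hat{\mathbb E}^h\nu_h^2\le200\sigma^2.\tag{8}$$
If it passes, $\pi$ joins the design with instruments $y_h$ and matrices $B_h$ given by
$$\begin{aligned}z_h&=\frac{\chi_h\Sigma_h^{-1/2}\varphi_h}{|\varphi_h|_h\max\{1,|\varphi_h|_h\}},& C_h&=\frac IJ+\frac{\gamma^2}{\sigma^2}\hat{\mathbb E}^h[\nu_h^2z_hz_h^\top],\\ y_h&=\gamma C_h^{-1/2}z_h,& B_h&=\hat{\mathbb E}^h[y_h\varphi_h^\top].\end{aligned}\tag{9}$$
Here $\Sigma_h$ is taken before the extension, and $z_h=0$ if $\varphi_h=0$.

## 5 Proof overview

Theorem 4.1 is proved in Appendix C, and the lemmas of Section 4 in Appendix D.

At a cut, the discrepancies have large total trace but almost annihilate $\Lambda_t^{1/2}\theta_t^\star$. The cut therefore doubles $\prod_t\det\Lambda_t$ while barely changing $\|\theta_t^\star\|_{\Lambda_t}$ (Lemma C.1). An extension keeps the design valid and multiplies $\prod_h\det\Sigma_h$ by a constant larger than one (Lemma C.2). These two potentials bound the number of rounds, and keep the design at $\tilde O(dH)$ policies (Lemma C.3).

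Finally, $\tilde O(\sigma^2\min\{d,\log A\}/\alpha^2)$ further episodes per policy keep the error of value iteration below $U$ at every sampled active state (Lemma C.4). Since $U(s_1)\le\alpha$ when the algorithm stops, the returned policy is near-optimal.

## 6 Future work

The term $d^7H^9/\varepsilon$ has not been optimized, and it dominates unless $\varepsilon$ is small. Our optimality claim thus concerns the leading term only. We do not know whether, with few actions, the whole sample complexity can be linear in $d$. Two other questions are whether the maximization in (4) can be replaced by an efficient computation, and whether a matching regret bound holds.

## A Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The map $\operatorname{clip}_{[a,b]}$ projects onto $[a,b]$. Ties are broken by a fixed rule. Under $\mathbb E_{\pi,s,a}$, action $a$ is taken at $s$ and $\pi$ is followed afterwards.

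Throughout, $c$ is a sufficiently large absolute constant. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that **do not depend on $c$**.

A statement holds *with high probability* if it fails with probability at most $\zeta/J^5$, conditionally on everything observed before the relevant sample is drawn. A *small family* is a set of $\exp(O(dH\iota))$ functions of an episode, fixed before that sample is drawn.

We use two standard facts.

- **Bernstein's inequality.** A sum of independent centered variables, each bounded by $b$ and with total variance $v$, is $O(\sqrt{v\ell}+b\ell)$ in absolute value with probability at least $1-2e^{-\ell}$.
- **Nets.** The unit sphere has a $1/4$-net of size at most $9^d$. Testing against it determines vector and operator norms within a factor of two.

## B Parameters of Algorithm 1

$$\alpha=\frac{\varepsilon}{6H},\qquad \iota=\log\frac{cdHL}{\alpha\zeta},\qquad J=\lceil cdH\iota\rceil,\qquad\delta=\frac1{\sqrt c\,J},\qquad\beta=\iota+\min\{d,\log A\},$$
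$$\eta_0=\frac{\alpha^2}{cHJ^2},\qquad\lambda=\Big(\frac{\alpha\delta}{LH}\Big)^2,\qquad n=\Big\lceil\frac{J^4}\alpha\Big\rceil,\qquad N=n+\Big\lceil\frac{c\beta\sigma^2}{\alpha^2}\Big\rceil .$$

The grid $G$ is an $\eta_0$-net of the ball of radius $4J/(\alpha\sqrt\lambda)$, with $\log|G|=O(d\iota)$. Hence $\log|\mathcal V|$ and $\log|\mathcal F_h|$ are $O(dH\iota)$. If the algorithm meets an undefined operation, it returns $\pi^0$. This does not happen on the events below.

For a small family, Bernstein's inequality applies with $\ell=O(dH\iota)=O(J/c)$. Thus, with high probability, all members $X$ of a small family with $|X|\lesssim1$ satisfy
$$|\hat{\mathbb E}X-\mathbb EX|\lesssim\begin{cases}\delta\,(\mathbb E|X|+\alpha)&\text{with at least $n$ episodes},\\ (\delta/J)(\mathbb E|X|+\alpha)&\text{with $Jn$ episodes}.\end{cases}\tag{10}$$
Indeed, $\ell/n\lesssim\alpha\delta^2$ and $\ell/(Jn)\lesssim\alpha(\delta/J)^2$. For nonnegative $X$, it follows that
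$$\mathbb EX\le2\hat{\mathbb E}X+\alpha,\qquad\hat{\mathbb E}X\le2\mathbb EX+\alpha.\tag{11}$$

## C Proof of Theorem 4.1

Lemmas C.1, C.2 and C.4 concern a round that starts with a valid $\Lambda$ and a valid design. They hold on the high-probability events invoked in their proofs. Lemma C.3 shows that validity persists.

### C.1 Checking consistency

Suppose that the round reaches step 5, so that $u>\alpha$. Let $\mathbb E^h$ denote expectation under $\pi^{(h)}$.

The value $u$ is an empirical mean of $U(S_{t_0}^+)$ under $\mu$, and $S_{t_0}^+$ has the same law under $\mu$ and $\pi$. Also, $u$ only increases in step 4. Therefore (10) and the stopping rule of step 4 give
$$\mathbb E_\pi U(S_{t_0}^+)\ge0.9u,\qquad\mathbb E^hU(S_t^+)\lesssim u\ \ (\text{all }h,t),\qquad\mathbb E_{\pi_j^{(h)}}U(S_t^+)\lesssim u\ \ (t\ge h).\tag{12}$$
The restriction $t\ge h$ ensures that $U(S_t^+)$ is fixed before the stage-$h$ pilot sample is drawn. We also use $\chi_tU(S_t)\le U(S_{t-1}^+)$.

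**Lemma C.1 (Cuts).** A cut has the following effects.

1. It increases $\sum_t\log\det\Lambda_t$ by at least $\log2$.
2. It increases each $\|\theta_t^\star\|_{\Lambda_t}^2$ by $O(dH\delta^2)$.
3. It increases each $\|\Lambda_t\|$ by $O(dH^5J^2/\alpha^6)$.

*Proof.* **The trace is large.** For $h>t_0$, the probe is greedy for $U$ at active states. By (4) and the choice of $f_h$,
$$\chi_hU(S_h)\le b_h+\chi_h\langle\varphi_h,T_hf(S_h^+)\rangle\big|_{f=f_h}.$$
By (1), $\sum_{t>h}\operatorname{tr}F_t[f]=f(S_h^+)$, and this is at most $U(S_h^+)$ for $f\in\mathcal F_h$. Hence
$$\sum_t\operatorname{tr}Y_t\ge\sum_{h>t_0}\hat{\mathbb E}^h\big[\chi_h(U(S_h)-U(S_h^+))\big]-\rho .$$
By (10) and (12), replacing the empirical means by true means changes the sum by $O(H\delta u/J)=O(\delta u)$. These true means are the same under $\pi^{(h)}$ and $\pi$. By (1), they add up to $\mathbb E_\pi U(S_{t_0}^+)\ge0.9u$.

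Since $\rho\le\sqrt{u\alpha}/2\le u/2$, we obtain $\sum_t\operatorname{tr}Y_t\ge u/3$. Cauchy–Schwarz gives
$$Z\ge u^2/(9dH).\tag{13}$$
So (7) is well defined. It multiplies $\prod_t\det\Lambda_t$ by
$$\prod_t\det(I+Y_t^2/Z)\ge1+\sum_t\|Y_t\|_F^2/Z=2,$$
which proves claim 1.

**The optimal parameter is almost annihilated.** Fix $h<t$. For $x$ in a net of the unit sphere and $f\in\mathcal F_h$, put
$$g[f]=x^\top F_t[f]\Lambda_t^{1/2}\theta_t^\star=\chi_t\big(f(S_t)-f(S_t^+)\big)\langle x,\bar\psi(S_t)\rangle\frac{\langle\psi(S_t),\theta_t^\star\rangle}{\operatorname{range}(S_t)} .$$
These functions form a small family. Validity of $\Lambda$ gives $|g[f]|\le2U(S_{t-1}^+)+2U(S_t^+)$. By (12), this upper bound has first and second moments $O(u)$ under the stage-$h$ pilot and probe policies.

All these policies follow $\pi^0$ after stage $h$. So $\bar g[f]=\mathbb E[g[f]\mid S_h,A_h]$ is the same function for all of them. Conditioning first on the history up to $S_t$ turns $g[f]$ into $(2H/\alpha)\,p(S_t)\langle\psi(S_t),\theta_t^\star\rangle$ with $|p|\le1$, because active states have range above $\alpha/H$. Lemma 4.4 then gives a vector $\vartheta$ with
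$$\|\vartheta\|\le4LH/\alpha,\qquad|\bar g[f]-\langle\varphi_h,\vartheta\rangle|\le8H\eta_0/\alpha=8\alpha/(cJ^2).$$

We have $\mathcal M_h(g[f]-\bar g[f])=0$. Apply Lemma 4.6(a,c) to this difference and Lemma 4.6(b) to $\bar g[f]$. This yields $\|T_hg[f]-\vartheta\|_{\Sigma_h}\lesssim\delta\sqrt{u/\alpha}$ for all $f$ simultaneously. As $f_h=0$ whenever $|\varphi_h|_h>1$,
$$\chi_h\big|\langle\varphi_h,T_hg[f]\rangle-\bar g[f]\big|_{f=f_h}\lesssim\delta\sqrt{u/\alpha}\;b_h+\alpha/(cJ^2).$$

Given the pilot, $f_h$ is determined by $(S_h,A_h)$. Thus $\chi_h(\bar g[f_h]-g[f_h])$ has mean zero in the probe, and by (10) its empirical mean is $O(\delta u/J)$. Summing over $h$ and maximizing over the net,
$$\|Y_t\Lambda_t^{1/2}\theta_t^\star\|\lesssim\delta\sqrt{u/\alpha}\,\rho+\frac{H\alpha}{cJ^2}+\frac{H\delta u}J\lesssim\delta u .$$
The increase of $\|\theta_t^\star\|_{\Lambda_t}^2$ equals $\|Y_t\Lambda_t^{1/2}\theta_t^\star\|^2/Z$, so (13) proves claim 2.

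**The update is bounded.** We have $\|\Lambda_t^{1/2}\bar\psi(s)\|\le2H/\alpha$, and so $\|\Lambda_t^{1/2}F_t[f]\|\le4H/\alpha$. Only episodes with $|\varphi_h|_h\le1$ contribute to (6). Lemma 4.6(a) therefore gives $\|\Lambda_t^{1/2}Y_t\|\lesssim H^2J/\alpha^2$. Claim 3 follows from (13) and $u>\alpha$. ∎

### C.2 Extending the design

**Lemma C.2 (Extensions).** If $\sigma^2\ge\sigma_\star^2$, then (8) holds whenever it is tested. An extension satisfies (D1)–(D4) and increases $\sum_h\log\det\Sigma_h$ by at least $\log(1+1/804)$.

*Proof.* **The variance test.** By Lemma 4.8, at an active $S_h$ the residual in the definition of $\nu_h$ is within $\omega_h$ of $\xi_h$. Thus
$$|\xi_h|\le\nu_h\le|\xi_h|+2\chi_h\omega_h,$$
and consequently
$$\nu_h^2\le2\xi_h^2+24\chi_h\big(\kappa U(S_h)+\kappa U(S_h^+)+16\eta_0^2\big).$$
All probe means of $U(S_t^+)$ are at most $2u$. Using $\gamma<1$, $\gamma^2u<\alpha$ and $H\kappa\alpha=\sigma^2$, we get
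$$\gamma^2\sum_h\hat{\mathbb E}^h\nu_h^2\le2\sum_h\hat{\mathbb E}^h\xi_h^2+97\sigma^2 .$$
By (11), Lemma 4.3 and $\alpha\le1/6$,
$$\sum_h\hat{\mathbb E}^h\xi_h^2\le4\sigma_\star^2+144H\alpha^2+H\alpha\le4\sigma_\star^2+25\sigma^2 .$$
The left side of (8) is therefore at most $8\sigma_\star^2+147\sigma^2$. This proves the first claim.

**Validity.** Now assume (8). Note that $\|z_h\|\le1$, $\|z_h\|\,|\varphi_h|_h=b_h$ and $\|C_h^{-1/2}\|\le\sqrt J$. These give (D1) and $\|y_h\|\,|\varphi_h|_h\le\gamma\sqrt J\,b_h$. By (11), $\gamma\,\mathbb E^hb_h\le\gamma(2\rho+\alpha)\le2\alpha$, which gives (D3).

The function $z_h$ is fixed before the probe is drawn. So (10) and a net give
$$\big\|(\hat{\mathbb E}^h-\mathbb E^h)[z_h\varphi_h^\top]\Sigma_h^{-1/2}\big\|\lesssim(\delta/J)(\mathbb E^hb_h+\alpha).$$
Multiplying by $\gamma\sqrt J$ proves (D4), with a constant $c_0$ that depends only on the constant in (10).

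For (D2), note that (8), (11) and $|\xi_h|\le\nu_h$ imply $\gamma^2\mathbb E^h\xi_h^2\lesssim\sigma^2$. By (10) and a net,
$$\gamma^2\big\|(\hat{\mathbb E}^h-\mathbb E^h)[\xi_h^2z_hz_h^\top]\big\|\le O(\delta\sigma^2/J)\le\sigma^2/J .$$
Hence $\gamma^2\mathbb E^h[\xi_h^2z_hz_h^\top]\preceq\sigma^2C_h$, which is (D2).

**Progress.** Let $\Gamma_h=\alpha^{-2}\|B_h\Sigma_h^{-1/2}\|_F^2$. By (9),
$$\operatorname{tr}\big(C_h^{1/2}B_h\Sigma_h^{-1/2}\big)=\gamma\,\hat{\mathbb E}^hb_h .$$
By (8), $\sum_h\operatorname{tr}C_h\le dH/J+200\le201$. Summing over $h$ and applying Cauchy–Schwarz,
$$\frac\alpha2=\gamma\rho\le\alpha\sqrt{201\sum_h\Gamma_h}.$$
The extension multiplies $\prod_h\det\Sigma_h$ by at least $1+\sum_h\Gamma_h\ge1+1/804$. ∎

### C.3 Sample complexity bounds

**Lemma C.3.** Throughout the run, $\Lambda$ and the design are valid, the design has fewer than $J$ policies, and $\sigma^2\le\max\{H\alpha,2\sigma_\star^2\}$. There are $O(J^2)$ rounds.

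*Proof.* We use induction over the rounds. The initial $\Lambda$ and the trivial design are valid.

During the first $J$ cuts, Lemma C.1 gives $\|\theta_t^\star\|_{\Lambda_t}^2\le1+O(JdH\delta^2)\le4$. Its third claim shows that $\sum_t\log\det\Lambda_t$ rises by $O(dH\iota)$ in total over these cuts. Each cut adds at least $\log 2$, and $J\ge cdH\iota$. Hence there are fewer than $J$ cuts.

Between cuts, (D1) gives $\lambda I\preceq\Sigma_h\preceq(\lambda+J^2/\alpha^2)I$ while the design has at most $J$ policies. So $\sum_h\log\det\Sigma_h$ ranges over an interval of length $O(dH\iota)$. By Lemma C.2, the design stays valid and never reaches $J$ policies.

The guess $\sigma^2$ is doubled only when $\sigma^2<\sigma_\star^2\le2$. This proves the bound on $\sigma^2$ and limits the number of doublings to $O(\iota)$. ∎

### C.4 Performance guarantee

**Lemma C.4.** If step 3 is executed, then $v^{\pi_{\hat\theta}}(s_1)\ge v^\star(s_1)-6\alpha$.

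*Proof.* Let $T_h'$ be the regression operator of the final sample. In this proof, $\hat{\mathcal M}_h$ and $\hat{\mathbb E}_j$ also refer to that sample. Let $\mathcal X$ be the set of active states it contains. Since $u\le\alpha$, applying (11) to the pilot and then to the final sample gives
$$\mathbb E_jU(S_h^+)\lesssim\alpha,\qquad\hat{\mathbb E}_jU(S_h^+)\lesssim\alpha\qquad\text{for all }j,h.\tag{14}$$

**The two operators agree on $\mathcal F_h$.** Let $f\in\mathcal F_h$. The vector $\mathcal M_hf(S_h^+)$ is the same for the pilot and the final sample. By (14) and Lemma 4.6(a), its $|\cdot|_h$-norm is $O(J)$.

By Lemma 4.6(a,c), both $T_hf(S_h^+)$ and $T_h'f(S_h^+)$ are within $O(\delta J)$ of $\Sigma_h^{-1}\mathcal M_hf(S_h^+)$ in $\Sigma_h$-norm. Therefore
$$\|T_h'f(S_h^+)-T_hf(S_h^+)\|_{\Sigma_h}\lesssim c^{-1/2}\qquad\text{for all }f\in\mathcal F_h.\tag{15}$$

**The noise is small on $\mathcal X$.** We claim that
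$$|\langle x,T_h'\xi_h\rangle|\lesssim c^{-1/2}|x|_h\qquad\text{for all }x=\varphi(s,a),\ s\in\mathcal X\cap\mathcal S_h,\ a\in[A].\tag{16}$$
Lemma 4.6(d) gives $|\hat{\mathcal M}_h\xi_h|_h\lesssim\sqrt{(d+\iota)/(c\beta)}+\delta$. If $\log A\ge d$, this and Lemma 4.6(a) prove (16).

Suppose that $\log A<d$. The same bound is $O(\sqrt d)$, and $\delta\sqrt d\le c^{-1/2}$. By Lemma 4.6(a), it suffices to bound $x^\top\Sigma_h^{-1}\hat{\mathcal M}_h\xi_h$. This is a sum with one term per episode, and an episode of $\pi_j$ contributes
$$\frac1{\alpha^2N}\langle B_{jh}\Sigma_h^{-1}x,y_{jh}\rangle\,\xi_h,\qquad\text{where}\quad\sum_j\|B_{jh}\Sigma_h^{-1}x\|^2\le\alpha^2|x|_h^2 .$$
Each term is at most $\sqrt J|x|_h/(\alpha N)$ in absolute value.

Fix an episode, a stage and an action. Condition on that episode, which determines $x$. The terms of the other episodes are independent and centered. By (D2), their total variance is at most $\sigma^2|x|_h^2/(\alpha^2N)\le|x|_h^2/(c\beta)$.

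There are at most $JNHA$ choices of episode, stage and action. Bernstein's inequality with $\ell=O(\iota)+\log A=O(\beta)$ covers all of them. Including the term of the conditioned episode, the sum is at most a constant times
$$\big(c^{-1/2}+\beta\sqrt J/(\alpha N)\big)|x|_h\lesssim c^{-1/2}|x|_h .$$
This proves (16).

**The envelope bounds the error.** Write $\hat\pi=\pi_{\hat\theta}$ and $\hat V=V_{\hat\theta,\hat\theta}$. We prove by backward induction over the stages that
$$|\hat V-V^\pi|\le U\quad\text{on }\mathcal X,\qquad\text{for both }\pi\in\{\pi^\circ,\hat\pi\}.\tag{17}$$
Assume this at the stages after $h$. There, $|v^{\hat\pi}-v^\circ|\le2U+4\eta_0$ on $\mathcal X$. Apply (11) to the small family $\{|v^{\pi_w}-v^\circ|(S_h^+):w\in G^H\}$. Together with (14), it gives $\mathbb E_j|v^{\hat\pi}-v^\circ|(S_h^+)\lesssim\alpha$.

For each $w$, the difference $\xi_h^{\pi_w}-\xi_h$ equals $\chi_h(v^{\pi_w}-v^\circ)(S_h^+)$ minus its conditional mean given $(S_h,A_h)$. So $\mathcal M_h$ maps it to zero, and its second moment is at most $\mathbb E_j|v^{\pi_w}-v^\circ|(S_h^+)$. These differences also form a small family, and Lemma 4.6(a,c) gives
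$$\|T_h'(\xi_h^{\hat\pi}-\xi_h)\|_{\Sigma_h}\lesssim\delta.\tag{18}$$

Now fix $\pi\in\{\pi^\circ,\hat\pi\}$. Let $e=\hat V-V^\pi$ and $f=\operatorname{clip}_{[-U,U]}(e)\in\mathcal F_h$. By the induction hypothesis, $e(S_h^+)=f(S_h^+)$ in every episode of the final sample. Hence $T_h'e(S_h^+)=T_h'f(S_h^+)$.

Combining Lemma 4.7 with (15), (16) and (18), for $x$ as in (16),
$$|\langle x,\hat\theta_h-\theta_h^\pi\rangle|\le|\langle x,T_hf(S_h^+)\rangle|+O(c^{-1/2})|x|_h\le\max_{f'\in\mathcal F_h}\langle x,T_hf'(S_h^+)\rangle+|x|_h .$$
By (4) and the last part of Lemma 4.7, (17) holds at stage $h$.

Finally, $s_1\in\mathcal X$ and $U(s_1)\le\alpha$. So $v^\circ(s_1)-v^{\hat\pi}(s_1)\le2\alpha+4\eta_0\le3\alpha$, and Lemma 4.3 completes the proof. ∎

*Proof of Theorem 4.1.* Each repetition of step 4 at least doubles $u\in(\alpha,1]$, so that step runs $O(\iota)$ times per round. A round therefore invokes $O(J^2)$ high-probability statements. Until one of them fails, Lemma C.3 limits the run to $O(J^2)$ rounds. The total failure probability is at most $O(J^4)\zeta/J^5\le\zeta$.

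On the remaining event, Lemma C.4 gives suboptimality at most $6H\alpha=\varepsilon$ in the original units. The pilots and probes use
$$O(J^2\cdot\iota HJn)=\tilde O(J^7H/\alpha)=\tilde O(d^7H^9/\varepsilon)$$
episodes. The final sample uses at most
$$JN=\tilde O\Big(Jn+\frac{J\beta(\sigma_\star^2+H\alpha)}{\alpha^2}\Big)$$
episodes. Since $\sigma_\star^2/\alpha^2=36\mathbb V/\varepsilon^2$, the stated bound follows. ∎

## D Deferred proofs for Sections 2 and 4

*Proof that $\mathbb V\le2Hv^\star(s_1)$.* In normalized units, let
$$W_h=\sum_{t<h}R_t+v^\star(S_h),\qquad W_h'=\sum_{t<h}R_t+q^\star(S_h,A_h).$$
Then $0\le W_h'\le W_h\le1$, and $W_h'$ is the conditional mean of $W_{h+1}$ given the history up to $A_h$. Under any policy,
$$\sum_h\mathbb Em_h^2=\sum_h\mathbb E\big[W_{h+1}^2-W_h'^2\big]\le\mathbb EW_{H+1}+2\sum_h\mathbb E[W_h-W_h']=2v^\star(s_1)-\mathbb EW_{H+1}.$$
So $\sigma_\star^2\le2v^\star(s_1)$, which is the claim after rescaling. ∎

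*Proof of Lemma 4.3.* At an inactive state, validity gives $v^\star(s)-q^\star(s,1)\le2\alpha/H+2\eta_0\le3\alpha/H$. At an active state, $v^\circ(s)\ge\max_aq^\circ(s,a)-4\eta_0$. In both cases,
$$(v^\star-v^\circ)(s)\le3\alpha/H+\max_a(q^\star-q^\circ)(s,a),$$
and backward induction proves the first claim.

Along a skippy trajectory with $S_h$ active,
$$R_h^++v^\star(S_h^+)-q^\star(S_h,A_h)=\sum_{t=h}^{\tau(h)-1}m_t-\sum_{t=h+1}^{\tau(h)-1}\big(v^\star(S_t)-q^\star(S_t,1)\big).$$
The last sum lies in $[0,3\alpha]$, as do $v^\star-v^\circ$ and $q^\star-q^\circ$. Hence $\xi_h$ is within $6\alpha$ of $\chi_h\sum_{t=h}^{\tau(h)-1}m_t$.

The $m_t$ are martingale differences. Each $t$ belongs to exactly one of these sums, and which one is determined by $S_1,\dots,S_t$. By orthogonality, the second moments of the sums add up to $\sum_t\mathbb Em_t^2\le\sigma_\star^2$. The second claim follows from $(a+b)^2\le2a^2+2b^2$. ∎

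*Proof of Lemma 4.4.* Write $\psi(s')=\varphi(s',a_{s'})-\varphi(s',a'_{s'})$ for $s'\in\mathcal S_t$. Let $\pi^\pm$ follow $\pi^0$ before stage $t$ and $\pi^\star$ after it. At $s'\in\mathcal S_t$, let it play $a_{s'}$ with probability $(1\pm p(s'))/2$ and $a'_{s'}$ otherwise. Both policies are memoryless, and
$$q^{\pi^+}(s,a)-q^{\pi^-}(s,a)=\mathbb E_{\pi^0,s,a}\big[p(S_t)\big(q^\star(S_t,a_{S_t})-q^\star(S_t,a'_{S_t})\big)\big].$$
Take $\vartheta=\theta_h(\pi^+)-\theta_h(\pi^-)$. Replacing the four action-values by their linear approximations costs at most $4\eta_0$. ∎

*Proof of Lemma 4.6.* Drop the index $h$ and put $K_j=\alpha^{-1}B_j\Sigma^{-1/2}$. Then $\sum_jK_j^\top K_j\preceq I$. So, for any vectors $x_j$,
$$\Big\|\alpha^{-2}\sum_jB_j^\top x_j\Big\|_{\Sigma^{-1}}\le\alpha^{-1}\Big(\sum_j\|x_j\|^2\Big)^{1/2}.\tag{19}$$
With (D1), this proves the bounds on $|\mathcal Mg|_h$ and $|\hat{\mathcal M}g|_h$ in (a).

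For a unit vector $x$, the quantity $x^\top\Sigma^{-1/2}\hat{\mathcal M}g$ is a sum of the independent terms $(\alpha n')^{-1}\langle K_jx,y_j\rangle g$. Suppose that $\|y_j\||g|\lesssim\sqrt J$ and $\mathbb E_j[\|y_j\|^2g^2]\lesssim Jv$ for all $j$. Then each term is $O(\sqrt J/(\alpha n))$, and the total variance is $O(Jv/(\alpha^2n))$.

Apply Bernstein's inequality with $\ell=O(J/c)$, over a small family and a net. Since $n\ge J^4/\alpha$, we get
$$\|(\hat{\mathcal M}-\mathcal M)g\|_{\Sigma^{-1}}\lesssim\delta\big(1+\sqrt{v/\alpha}\big).\tag{20}$$
By (D1), this proves (c).

For $g=\xi$, we have $\mathcal M\xi=0$, and (D2) bounds the total variance by $\sigma^2/(\alpha^2n')$. Taking $\ell=O(d+\iota)$ proves (d).

Next, take $g=\varphi^\top\Sigma^{-1/2}x'$ with $x'$ in a net. By (D3), (20) applies with $v=\alpha$. Also,
$$\lambda I+\mathcal M\varphi^\top-\Sigma=\alpha^{-2}\sum_jB_j^\top\big(\mathbb E_j[y_j\varphi^\top]-B_j\big),$$
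which is controlled by (19) and (D4). Together these give $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\lesssim\delta$. Invertibility and the rest of (a) follow.

Finally, $T\langle\varphi,\vartheta\rangle=\vartheta-\lambda\hat\Sigma^{-1}\vartheta$. Under the assumptions of (b), part (a) yields
$$\|Tg-\vartheta\|_\Sigma\lesssim\frac J\alpha\cdot\frac\alpha{cJ^2}+\sqrt\lambda\,\frac{LH}\alpha\lesssim\delta .\qquad∎$$

*Proof of Lemma 4.7.* The target in (3) lies in $[0,2]$. By Lemma 4.6(a), its regression has Euclidean norm at most $4J/(\alpha\sqrt\lambda)$. Rounding therefore moves it by at most $\eta_0$ in Euclidean norm, and by at most $\eta_0\sqrt{\lambda+J^2/\alpha^2}\lesssim\delta$ in $\Sigma_h$-norm.

At an active $S_h$, the target equals
$$e(S_h^+)+\xi_h^\pi+\big\{q^\pi(S_h,A_h)+(V^\pi-v^\pi)(S_h^+)\big\}.$$
The term in braces is within $4\eta_0$ of $\langle\varphi_h,\theta_h^\pi\rangle$, so Lemma 4.6(b) proves the first claim.

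For $\pi=\pi^\circ$, the two terms of $e(s)$ are the clipped maxima of $\langle\varphi(s,\cdot),\hat\theta_h\rangle$ and $\langle\varphi(s,\cdot),\theta_h^\pi\rangle$. For $\pi=\pi_{\hat\theta}$, they are the clipped values of these functions at the same action. The second claim follows in either case. ∎

*Proof of Lemma 4.8.* By Lemma 4.6(a,d) with $n'=n$,
$$\|T_h\xi_h\|_{\Sigma_h}\lesssim\delta\sigma/\sqrt{J\alpha}+\delta\lesssim\delta\kappa .$$
Assume the claim at the stages after $h$, and let $e=V_{\bar\theta,\bar\theta}-V^{\pi^\circ}$. By Lemma 4.7, $|e|\le\kappa U$ at the active states of those stages. So $e(S_h^+)=\kappa f(S_h^+)$ for some $f\in\mathcal F_h$. For $x=\varphi(s,a)$, Lemma 4.7 now gives
$$|\langle x,\bar\theta_h-w_h^\circ\rangle|\le\kappa\max_{f'\in\mathcal F_h}\langle x,T_hf'(S_h^+)\rangle+O(\delta\kappa)|x|_h .$$
The last term is at most $\kappa|x|_h$. Since $\kappa\ge1$, (4) proves the claim at stage $h$. ∎

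## E Proof of Proposition 4.2

We return to the original units. Multiplying all rewards by $r\in(0,1]$ multiplies suboptimality by $r$ and $\mathbb V$ by $r^2$. Take $r=\sqrt{\mathbb V_0/2}/H$. It then suffices to prove $K\gtrsim dH^3\min\{d,\log A\}/\varepsilon^2$ for $\varepsilon\le H/1600$, with no constraint on the variance.

**The instances.** Let
$$k=\min\{d-2,\lfloor\log_2A\rfloor\},\qquad M=\Big\lfloor\frac{d-2}k\Big\rfloor,\qquad\Delta=\frac{800\varepsilon}{H^2k},\qquad\mathcal I=\{2,\dots,\lfloor H/2\rfloor\}.$$
Then $Mk\ge d/6$, $\Delta k\le1/(2H)$ and $|\mathcal I|\ge H/5$. Fix a surjection $x:[A]\to\{\pm1\}^k$. An instance is indexed by signs $\omega_{hi}\in\{\pm1\}^k$, for $h\in\mathcal I$ and $i\in[M]$.

Each stage $h\ge2$ has $M$ live states $(h,i)$ and one dead state. The state $s_1$ and the live states pay $1$. Dead states pay $0$ and lead to dead states. At $(h,i)$ with $h\in\mathcal I$, action $a$ leads to the dead state with probability
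$$\frac1H-\Delta\langle x(a),\omega_{hi}\rangle\in\Big[\frac1{2H},\frac3{2H}\Big].$$
There are no other deaths. A surviving agent moves to a uniformly random live state of the next stage.

The features are $(1,0,e_i\otimes x(a))$ at $(h,i)$, $(1,0,0)$ at $s_1$, and $(0,1,0)$ at dead states, padded with zeros to dimension $d$. Rewards and transitions are linear in them. So every $q^\pi$ is exactly linear, with the stated norm bounds.

**A good policy must identify the signs.** Under any actions, the agent survives all stages in $\mathcal I$ with probability at least $1/4$. Surviving a stage in $\mathcal I$ therefore has optimal continuation value at least $H/8$. At $(h,i)$, each coordinate in which $x(a)$ differs from $\omega_{hi}$ adds at least $\Delta H/4$ to $v^\star-q^\star$.

Let $\pi$ be any policy, possibly history-dependent. Let $p_{hil}$ be the probability that coordinate $l$ of $x(A_h)$ differs from that of $\omega_{hi}$, given $S_h=(h,i)$, when $\pi$ runs in the MDP without deaths. Let $\bar p$ be the average of the $p_{hil}$.

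Every history without a death has at least a quarter of the probability it has in that MDP. Hence
$$v^\star(s_1)-v^\pi(s_1)=\mathbb E_\pi\sum_h\big(v^\star(S_h)-q^\star(S_h,A_h)\big)\ge\frac{\Delta H}{16M}\sum_{h,i,l}p_{hil}\ge10\varepsilon\bar p .$$
The output of a successful algorithm thus has $\mathbb E\bar p\le1/10+1/4=0.35$ in every instance.

**Identifying the signs takes many episodes.** Consider two instances that differ only in the sign $(h,i,l)$. For a fixed policy, their two values of $p_{hil}$ sum to one. For the output policy, their expectations therefore sum to at least $1-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the two laws of the data.

Averaging over signs and instances shows that some such pair has $\mathrm{TV}\ge0.3$. By Pinsker's inequality, its relative entropy is at least $0.18$.

An episode visits $(h,i)$ with probability at most $1/M$. The relative entropy between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$, so each visit contributes at most $16\Delta^2H$. The chain rule gives $16K\Delta^2H/M\ge0.18$. Therefore
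$$K\gtrsim\frac{Mk^2H^3}{\varepsilon^2}\gtrsim\frac{dH^3\min\{d,\log A\}}{\varepsilon^2}.\qquad∎$$
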